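# An Optimal Matrix Splitting Method for Composite Function Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Matrix Splitting Method (MSM) of Yuan, Zheng and Ghanem minimizes a quadratic plus a separable function by Gauss-Seidel-type sweeps. For convex problems, we accelerate it and determine how fast any method based on such sweeps can be. One linear back substitution per sweep is enough to make momentum work, even when every coordinate carries a nonsmooth term. This improves the $O(1/k)$ bound to $O(1/k^2)$, without assuming bounded iterates, and takes the square root of the iteration bound in the linear regime. We then construct the best triangular splitting of each positive definite Hessian. It gives the rate $\rho=(1-s)/(1+s)$, where $s$ is the sine of the smallest angle between earlier and later coordinates. For vector-valued coordinates, no deterministic cyclic method improves on $\rho^2$ for any Hessian, and none improves on $\rho$ in the worst case. For grid Laplacians with arbitrary separable convex terms, the number of sweeps grows as the fourth root of the condition number.

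## 1. Introduction

We consider the problem
$$\min_{x\in\mathbb R^n} f(x)\triangleq q(x)+h(x),\qquad q(x)=\tfrac12x^TAx+b^Tx,\qquad h(x)=\sum_{j=1}^n h_j(x_j),\tag{1}$$
where $n\ge2$, $A$ is symmetric positive semidefinite, and each $h_j$ is proper, closed and convex. We assume that a minimizer $x^*$ exists. Nonnegative least squares, the Lasso and discrete obstacle problems all have this form.

Yuan, Zheng and Ghanem [1] write $A=B+C$ with $B$ lower triangular and repeatedly solve a nonlinear triangular system. Their main results are a Q-linear rate, which rests on an error bound, and an $O(1/k)$ bound for bounded iterates. They leave acceleration by momentum as future work. The sequel [2] states the error bound as an assumption and treats strong convexity. Recently, Park [3] identified the sharp one-sweep contraction factor of successive subspace correction for composite quadratics. He also showed that $h=0$ is the worst case for Gauss-Seidel when $A\succ0$. None of these rates is accelerated.

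Accelerated rates are known for proximal gradient methods [4, 5], randomized coordinate descent [6], cyclic coordinate dual averaging [7] and Peaceman-Rachford splitting [8]. To keep the proximal step separable, these methods work in a diagonal metric. Their bounds involve the square root of a condition number in that metric.

Linear systems allow more. When $h=0$, acceleration can use the metric of symmetric successive over-relaxation (SSOR), which gives the *fourth* root of the condition number on model problems [9, 10]. Li, Sun and Toh [11] carried this metric over to composite problems whose nonsmooth term is confined to one block. Chambolle and Pock [12] accelerated alternating minimization over two blocks. To our knowledge, the SSOR rate has not been obtained with nonsmooth terms on all coordinates, and the best rate that cyclic sweeps can achieve for a given $A$ has not been identified.

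The answer depends on one number. For $A\succ0$, let $\gamma(A)$ be the maximum of $w^TAw'$ over all $1\le j<n$ and all $w,w'$ of unit $A$-norm supported on $\{1,\dots,j\}$ and $\{j+1,\dots,n\}$, respectively. We define
$$s(A)\triangleq\sqrt{1-\gamma(A)^2}=\min_{1\le j<n}\ \min_{P_jx\neq0}\frac{\|x\|_A}{\|P_jx\|_A},\qquad \rho(A)\triangleq\frac{1-s(A)}{1+s(A)},\tag{2}$$
where $P_j$ sets the first $j$ coordinates to zero. The second expression for $s(A)$ follows by minimizing $\|x\|_A$ over those $j$ coordinates.

**Contributions.**

**(a)** We accelerate MSM at the same order of cost per iteration. The SSOR rates hold for every separable convex $h$, and the $O(1/k)$ bound becomes $O(1/k^2)$ in terms of the initial distance (Theorems 1 and 2).

**(b)** We find the best triangular splitting of every $A\succ0$. With it, $k$ sweeps reduce the objective gap by the factor $8s(A)^{-2}\rho(A)^k$ (Theorems 3 and 4).

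**(c)** These bounds also hold for vector-valued coordinates. In that setting, for *every* $A\succ0$, no deterministic method with $k$ cyclic sweeps guarantees a factor below $\rho(A)^{2k}$. For each value of $s(A)$, there are matrices for which the lower bound is $\rho(A)^{k+1}$ (Theorem 5). For singular $A$, the upper and lower bounds match up to a logarithm (Theorem 6).

**Notation.** We write $\|x\|_Q^2=x^TQx$, and $\|\cdot\|$ is the Euclidean or spectral norm. We decompose $A=L+D+L^T$ with $D$ diagonal and $L$ strictly lower triangular. All methods start at a point $x^0\in\operatorname{dom}h$. We set $f^*=f(x^*)$ and $u^k=f(x^k)-f^*$. Optimality of $x^*$ gives
$$\tfrac12\|x^0-x^*\|_A^2\le u^0.\tag{3}$$

## 2. Proposed Accelerated Matrix Splitting Method

We call a lower triangular matrix $B$ *admissible* if $\Delta\triangleq B+B^T-A\succ0$. Such a matrix has a positive diagonal. We set
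$$C\triangleq A-B,\qquad M\triangleq B\Delta^{-1}B^T,\qquad N\triangleq C^T\Delta^{-1}C.$$
Since $B=\Delta+C^T$, we have $M=\Delta+C+C^T+N=A+N$.

The splitting used in [1] is
$$B=L+\tfrac1\omega(D+\theta I),\qquad \Delta=\tfrac{2-\omega}{\omega}D+\tfrac{2\theta}{\omega}I.\tag{4}$$
It is admissible exactly when $\delta\triangleq\min_j\Delta_{jj}>0$, which is the hypothesis of [1]. For $\theta=0$, the matrix $M$ is the SSOR preconditioner.

### 2.1. Computing One Iteration

The triangle proximal operator of [1] is
$$\mathcal T_B(y)\triangleq(B+\partial h)^{-1}\big(By-\nabla q(y)\big).$$
With $c=\nabla q(y)-By$, the point $x=\mathcal T_B(y)$ is computed by one *sweep*:
$$x_j=\arg\min_t\ \tfrac12B_{jj}t^2+\Big(c_j+\sum_{i<j}B_{ji}x_i\Big)t+h_j(t),\qquad j=1,\dots,n.$$
This works for every lower triangular $B$ with a positive diagonal. MSM is the iteration $x^{k+1}=\mathcal T_B(x^k)$.

Because $B$ is not symmetric, $\mathcal T_B$ is in general not a proximal gradient step. We therefore drive the momentum with a corrected point, obtained by a backward solve that ignores $h$.

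> **Algorithm 1 (Accelerated MSM).** Choose an admissible $B$ and parameters $0\le\alpha_k\le\tau_k\le1$ with $\tau_k>0$. Set $z^0=x^0$. For $k=0,1,\dots$:
>
> 1. $y^k=x^k+\alpha_k(z^k-x^k)$
> 2. $x^{k+1}=\mathcal T_B(y^k)$
> 3. $\hat y^k=y^k+B^{-T}\Delta(x^{k+1}-y^k)$
> 4. $z^{k+1}=x^k+(\hat y^k-x^k)/\tau_k$

The choice $\alpha_k=0$ gives MSM. With the splitting (4), an iteration costs $n$ scalar proximal steps and $O(n+\operatorname{nnz}(A))$ arithmetic operations.

Corrections after a nonsymmetric step are known as a way to obtain contraction. See Gaussian back substitution [13], asymmetric forward-backward-adjoint splitting [14], and [2, Section 3.1]. The momentum scheme and its potential functions are Nesterov's [5]. Lemma 1 is what allows the two to be combined.

### 2.2. Convergence Analysis

The first lemma shows that Steps 2 and 3 together satisfy the inequality of an exact proximal gradient step in the metric $M$.

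**Lemma 1.** *Let $y\in\mathbb R^n$, $x^+=\mathcal T_B(y)$ and $\hat y=y+B^{-T}\Delta(x^+-y)$. For all $z$,*
$$f(x^+)+\tfrac12\|z-\hat y\|_M^2\le f(z)+\tfrac12\|z-y\|_N^2.\tag{5}$$
*Consequently, with $\tau=\tau_k$ and $\alpha=\alpha_k$, Algorithm 1 satisfies*
$$\begin{aligned}u^{k+1}+\tfrac{\tau^2}2\|z^{k+1}-x^*\|_M^2\le{}&(1-\tau)u^k+\tfrac{\tau\alpha}2\|z^k-x^*\|_N^2\\&+\tfrac\tau2\Big[(\tau-\alpha)\|x^k-x^*\|_N^2-(1-\tau)\|x^k-x^*\|_A^2\Big].\end{aligned}\tag{6}$$

*Proof.* (i) Let $d=x^+-y$. Since $-\nabla q(y)-Bd\in\partial h(x^+)$,
$$h(z)\ge h(x^+)-\langle\nabla q(y)+Bd,\ z-y-d\rangle.$$
Expanding $q(z)$ and $q(x^+)$ at $y$ gives
$$q(z)-q(x^+)=\langle\nabla q(y),z-y-d\rangle+\tfrac12\|z-y\|_A^2-\tfrac12\|d\|_A^2.\tag{7}$$
We add these relations and use $d^TBd-\frac12\|d\|_A^2=\frac12\|d\|_\Delta^2$ to obtain
$$f(z)\ge f(x^+)-\langle Bd,z-y\rangle+\tfrac12\|d\|_\Delta^2+\tfrac12\|z-y\|_A^2.$$
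The definition of $\hat y$ gives $M(\hat y-y)=Bd$ and $\|\hat y-y\|_M^2=\|d\|_\Delta^2$. The two middle terms therefore sum to $\frac12\|z-\hat y\|_M^2-\frac12\|z-y\|_M^2$. As $M-A=N$, this proves (5).

(ii) Apply (5) with $y=y^k$ and $z=(1-\tau)x^k+\tau x^*$. Then
$$z-\hat y^k=\tau(x^*-z^{k+1}),\qquad z-y^k=(\tau-\alpha)(x^*-x^k)+\alpha(x^*-z^k).$$
Convexity of $\|\cdot\|_N^2$ gives
$$\|z-y^k\|_N^2\le\tau(\tau-\alpha)\|x^k-x^*\|_N^2+\tau\alpha\|z^k-x^*\|_N^2.$$
Convexity of $f-\frac12\|\cdot\|_A^2$ gives
$$f(z)-f^*\le(1-\tau)u^k-\tfrac{\tau(1-\tau)}2\|x^k-x^*\|_A^2.$$
Substituting both bounds proves (6). ∎

We next compare MSM with its accelerated version.

**Theorem 1 (Convergence Rate).** *Let $A\succ0$, let $B$ be admissible, and let $\sigma\in(0,1]$ satisfy $\sigma^2M\preceq A$.*

*(i) MSM satisfies $u^{k+1}\le(1-\sigma^2)u^k$. For the largest such $\sigma$, this factor is attained with $h=0$.*

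*(ii) Algorithm 1 with $\tau_k=\sigma$ and $\alpha_k=\sigma/(1+\sigma)$ satisfies*
$$u^k\le2(1-\sigma)^ku^0.$$

*Proof.* The hypothesis gives $\sigma^2N\preceq(1-\sigma^2)A$ and $N\preceq(1-\sigma^2)M$.

(i) Take $\alpha=0$ and $\tau=\sigma^2$ in (6). The bracket is nonpositive, which proves the bound. If $h=0$ and $b=0$, the step from $x$ is $d=-B^{-1}Ax$, and
$$f(x)-f(x+d)=\tfrac12\|d\|_\Delta^2=\tfrac12x^TAM^{-1}Ax.$$
This equals $\sigma^2f(x)$ when $Ax=\sigma^2Mx$.

(ii) Here $\tau-\alpha=\sigma^2/(1+\sigma)$, so $(\tau-\alpha)N\preceq(1-\sigma)A$ and the bracket is again nonpositive. Also, $\tau\alpha N\preceq\sigma^2(1-\sigma)M$. Hence $u^k+\frac{\sigma^2}2\|z^k-x^*\|_M^2$ contracts by the factor $1-\sigma$ in each iteration. By (3), its initial value is at most $2u^0$. ∎

For Gauss-Seidel, part (i) is contained in [3]. We include it to show that part (ii) takes the square root of a sharp constant. The next result allows singular $A$.

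**Theorem 2 (Iteration Complexity).** *Let $A\succeq0$ and let $B$ be admissible. Algorithm 1 with $\alpha_k=\tau_k=2/(k+2)$ satisfies*
$$u^k\le\frac{2\|x^0-x^*\|_N^2}{(k+1)^2},\qquad k\ge1.$$
*For the splitting (4), this is at most $2\|C\|^2\|x^0-x^*\|^2/(\delta(k+1)^2)$.*

*Proof.* Divide (6) by $\tau_k^2$ and use $N\preceq M$ to obtain
$$\tfrac{(k+2)^2}4u^{k+1}+\tfrac12\|z^{k+1}-x^*\|_N^2\le\tfrac{k(k+2)}4u^k+\tfrac12\|z^k-x^*\|_N^2.$$
Since $k(k+2)\le(k+1)^2$, these inequalities telescope. The coefficient of $u^0$ is zero. For (4), use $\Delta\succeq\delta I$. ∎

The corresponding bound for MSM has order $\|C\|^2R^2/(\delta k)$, where $R$ must bound all iterates [1, 2].

Theorem 2 also gives an accelerated linear rate under quadratic growth. Suppose that $f(x)-f^*\ge\frac\mu2\inf_{\bar x\in\arg\min f}\|x-\bar x\|_N^2$ on the initial level set. Then each block of $\lceil\sqrt{8/\mu}\,\rceil$ iterations, followed by a restart, at least halves the gap.

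### 2.3. The Optimal Splitting

We now maximize $\sigma$ over all triangular matrices. For $P,Q\succ0$ and $c\ge0$, we will use
$$G^TP^{-1}G\preceq cQ\iff GQ^{-1}G^T\preceq cP.\tag{8}$$
Both sides say that $\|P^{-1/2}GQ^{-1/2}\|^2\le c$.

**Lemma 2.** *Let $A\succ0$, let $\sigma\in(0,1]$, and let $B$ be lower triangular. The following are equivalent:*

*(a) $B$ is admissible and $\sigma^2M\preceq A$;*

*(b) $\sigma^2B^TA^{-1}B\preceq\Delta$;*

*(c) $\|I-\sigma^2A^{-1/2}BA^{-1/2}\|^2\le1-\sigma^2$;*

*(d) $\sigma^2BA^{-1}B^T\preceq\Delta$.*

*Proof.* Condition (b) implies $B+B^T\succeq A$. Thus $B$ is invertible, and (b) then gives $\Delta\succ0$. The equivalence of (a) and (b) now follows from (8). For $G=I-\sigma^2A^{-1/2}BA^{-1/2}$, expansion gives
$$G^TG=(1-\sigma^2)I+\sigma^2A^{-1/2}\big(\sigma^2B^TA^{-1}B-\Delta\big)A^{-1/2}.$$
So (b) is equivalent to (c). Expanding $GG^T$ shows that (c) is equivalent to (d). ∎

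By (c), choosing $B$ is a triangular approximation problem of the kind solved by Arveson's distance formula [15]. We give a direct construction using indefinite triangular factorization, a standard tool of $H^\infty$ control [16].

**Theorem 3 (Optimal Splitting).** *Let $A\succ0$. An admissible $B$ with $\sigma^2M\preceq A$, where $\sigma>0$, exists if and only if $\sigma\le s(A)$. For any given $\sigma<s(A)$, it can be computed in $O(n^3)$ arithmetic operations.*

*Proof.* Since $M\succeq A$, only $\sigma\le1$ is possible. Define
$$\Phi(x,v)=2x^Tv-x^TAx-\sigma^2v^TA^{-1}v.$$
Lemma 2(b) says that $\Phi(x,Bx)\ge0$ for all $x$.

For $0\le j<n$, let $J=\{j+1,\dots,n\}$ and $G_J=((A^{-1})_{JJ})^{-1}$. This is a Schur complement of $A$: the value $x_J^TG_Jx_J$ is the minimum of $\|x\|_A^2$ over $x_1,\dots,x_j$. By (2), $s(A)$ is the largest number $s$ with $G_J\succeq s^2A_{JJ}$ for all such $J$. For $x$ and $v$ supported on $J$, completing the square gives
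$$\Phi(x,v)=x_J^T(\sigma^{-2}G_J-A_{JJ})x_J-\sigma^2\|v_J-\sigma^{-2}G_Jx_J\|^2_{G_J^{-1}}.\tag{9}$$

(i) Suppose that $B$ exists. If $x$ is supported on $J$, so is $Bx$. Thus (9) forces $G_J\succeq\sigma^2A_{JJ}$, and hence $\sigma\le s(A)$.

(ii) Suppose that $\sigma<s(A)$. By (9), the restriction of $\Phi$ to $(x_J,v_J)$ has $|J|$ positive and $|J|$ negative eigenvalues. Group the variables into pairs $\xi_j=(x_j,v_j)$. All trailing principal block submatrices of $\Phi$ are nonsingular. Block elimination in the order $n,\dots,1$ therefore gives
$$\Phi=\sum_{j=1}^n\phi_j(\eta_j),\qquad \eta_j=\xi_j+\sum_{i<j}W_{ji}\xi_i,$$
with quadratic forms $\phi_j$ on $\mathbb R^2$ and $2\times2$ matrices $W_{ji}$.

Set $\xi_1=\dots=\xi_j=0$. By Sylvester's law of inertia, $\phi_{j+1},\dots,\phi_n$ together have $n-j$ eigenvalues of each sign. This holds for every $j$, so each $\phi_j$ has one eigenvalue of each sign. The set where $\phi_j>0$ is then a nonempty open symmetric cone, and we can choose $t_j$ with $\phi_j(1,t_j)>0$.

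Now impose the equations $(-t_j,1)\cdot\eta_j=0$ for $j=1,\dots,n$. They form a unit lower triangular system for $v$, whose $j$th equation involves only $x_1,\dots,x_j$. Its solution is $v=Bx$ with $B$ lower triangular. Each $\eta_j$ is then a multiple of $(1,t_j)$, so $\Phi(x,Bx)\ge0$. The elimination and the triangular solves cost $O(n^3)$.

(iii) Let $\sigma\uparrow s(A)$. By Lemma 2(c), the matrices from (ii) stay bounded. Any limit point satisfies Lemma 2(b) with $\sigma=s(A)$. ∎

The elimination produces $n$ indefinite pivots exactly when $\sigma<s(A)$, so $s(A)$ can be located by bisection. Theorems 1(i) and 3 show that the best worst-case Q-linear factor of MSM over all admissible splittings is exactly $\gamma(A)^2$.

One precomputed factorization improves the accelerated factor from $1-\sigma$ to $(1-\sigma)/(1+\sigma)$. The method below is a Peaceman-Rachford iteration (compare [8]) whose metric is triangular.

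> **Algorithm 2.** Set $E=\sigma B$, $S=E+E^T$ and $y^0=x^0$. For $k=0,1,\dots$:
>
> 1. $x^{k+1}=\mathcal T_E(y^k)$
> 2. $y^{k+1}=y^k+(E^T+A)^{-1}S(x^{k+1}-y^k)$

The matrix $E^T+A$ is invertible because its symmetric part is positive definite. Once it is factored, an iteration costs one sweep and $O(n^2)$ operations.

**Theorem 4 (Optimal Convergence Rate).** *Under the hypotheses of Theorem 1, Algorithm 2 satisfies*
$$u^k\le\frac8{\sigma^2}\Big(\frac{1-\sigma}{1+\sigma}\Big)^ku^0,\qquad k\ge1.$$
*With the optimal splitting, $u^k\le8s(A)^{-2}\rho(A)^ku^0$.*

*Proof.* Write $|\cdot|=\|\cdot\|_{S^{-1}}$, and set
$$p^k=(E-A)(y^k-x^*),\qquad\bar p^k=(E^T+A)(y^k-x^*).$$

(i) We first treat the linear step. By Lemma 2(d) and $\Delta+A=S/\sigma$,
$$(E-A)A^{-1}(E-A)^T=\sigma^2BA^{-1}B^T-S+A\preceq\tfrac{1-\sigma}\sigma S.$$
It follows from (8) that
$$|p^k|^2\le\tfrac{1-\sigma}\sigma\|y^k-x^*\|_A^2.\tag{10}$$
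Since $p^k+\bar p^k=S(y^k-x^*)$,
$$|\bar p^k|^2-|p^k|^2=\langle y^k-x^*,\bar p^k-p^k\rangle=2\|y^k-x^*\|_A^2.$$
Together with (10), this gives $|p^k|^2\le\frac{1-\sigma}{1+\sigma}|\bar p^k|^2$.

(ii) We next treat the sweep. Let $e=x^{k+1}-x^*$, and consider the subgradients
$$v=(E-A)y^k-b-Ex^{k+1}\in\partial h(x^{k+1}),\qquad v^*=-Ax^*-b\in\partial h(x^*).$$
We have $p^k=Ee+(v-v^*)$. Step 2 gives $p^k+\bar p^{k+1}=Se$, so $\bar p^{k+1}=E^Te-(v-v^*)$. By monotonicity of $\partial h$,
$$|p^k|^2-|\bar p^{k+1}|^2=\langle e,p^k-\bar p^{k+1}\rangle=2\langle e,v-v^*\rangle\ge0.$$
Hence $|p^{k+1}|^2\le\frac{1-\sigma}{1+\sigma}|p^k|^2$.

(iii) Convexity of $h$ gives $u^{k+1}\le\langle e,v-v^*\rangle+\frac12\|e\|_A^2$. Using $A\preceq S/\sigma$ and $\|e\|_S=|p^k+\bar p^{k+1}|$, we obtain
$$u^{k+1}\le\tfrac12\big(|p^k|^2-|\bar p^{k+1}|^2\big)+\tfrac1\sigma\big(|p^k|^2+|\bar p^{k+1}|^2\big)\le\tfrac2\sigma|p^k|^2.$$
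By (10) and (3), $|p^0|^2\le2(1-\sigma)u^0/\sigma$. Therefore
$$u^k\le\frac{4(1+\sigma)}{\sigma^2}\Big(\frac{1-\sigma}{1+\sigma}\Big)^ku^0,$$
and $\sigma\le1$ completes the proof. ∎

Let $\kappa$ be the condition number of $A$. The matrix $B=\frac12(\lambda_{\min}(A)+\lambda_{\max}(A))I$ satisfies Lemma 2(b) with $\sigma=2\sqrt\kappa/(1+\kappa)$. This recovers Wielandt's inequality in the form
$$s(A)\ge\frac{2\sqrt\kappa}{1+\kappa},\qquad\rho(A)\le\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2.\tag{11}$$
Diagonal scaling does not change $s(A)$. The rate of Theorem 4 is thus never worse than the Chebyshev rate under the best diagonal preconditioner. Section 4 shows that it can be much better.

## 3. Extensions

### 3.1. When x is a Matrix

Consider
$$\min_{X\in\mathbb R^{n\times r}}f(X)=\tfrac12\operatorname{tr}(X^TAX)+\operatorname{tr}(X^TR)+\sum_{j=1}^nh_j(X_j),\tag{12}$$
where $X_j$ is the $j$th row and $h_j$ is proper, closed and convex on $\mathbb R^r$. This includes row-sparse multi-task regression. A sweep evaluates one proximal map of each $h_j$. All proofs of Section 2 apply with the trace inner product, and their constants do not depend on $r$.

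For (12) we can prove that these bounds are optimal. A *$k$-sweep method*, with $k\ge1$, is any deterministic algorithm that knows $A$, $R$ and the feasible point $X^0=0$, and accesses $h$ as follows. It goes $k$ times through the indices $1,\dots,n$ in this order. At index $j$, it chooses $\lambda>0$ and $z\in\mathbb R^r$ and receives $\operatorname{prox}_{\lambda h_j}(z)$, together with the value of $h_j$ there. Its queries and its output $\hat X$ may depend arbitrarily on earlier answers. All other computation is free, including solves with $A$.

We use Nesterov's chain construction [5], split among oracles as in [17, 18], with the usual adaptive choice of directions. The additional step is to embed the chain in a prescribed matrix $A$.

A *$\gamma$-chain of length $m$* consists of sets $I_0,\dots,I_{m+1}\subseteq\{1,\dots,n\}$ and vectors $w_0,\dots,w_{m+1}$ with the following properties:

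- Consecutive sets are disjoint.
- Each $w_t$ is supported on $I_t$, and $\|w_t\|_A=1$.
- Whenever $|t-t'|=1$, we have $(Aw_{t'})_{I_t}=\gamma(Aw_t)_{I_t}$.

The *counter* of the chain starts at $\ell=1$. It increases by one whenever the method queries an index in $I_\ell$.

**Lemma 3.** *Let $A\succ0$ have a $\gamma$-chain of length $m$, with $0\le\gamma<1$, whose counter is at most $m$ after $k$ sweeps. Put $s=\sqrt{1-\gamma^2}$ and $\rho=(1-s)/(1+s)$, and let $r>(k+1)n+m$. For every $k$-sweep method, there are a matrix $R$ and indicators $h_j$ of linear subspaces such that $f^*<0=f(0)$ and*
$$f(\hat X)-f^*\ge\rho^m\big(f(0)-f^*\big).$$

*Proof.* (i) We define the instance in terms of orthonormal vectors $o_1,\dots,o_{m+1}\in\mathbb R^r$. Let $g_t$ equal $Aw_t$ on $I_t$ and zero elsewhere, and set $R=-g_0o_1^T$. Let $h_j$ be the indicator of the subspace orthogonal to the following normals:

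- $o_t-o_{t+1}$, for each $1\le t\le m$ with $j\in I_t$;
- $o_t$, for each $1\le t\le m+1$ with $j\notin I_{t-1}\cup I_t$.

For fixed $j$, these normals are mutually orthogonal, because consecutive sets are disjoint. The proximal map subtracts from $z$ its component along each normal.

(ii) We choose the vectors while the method runs. Fix $o_1$ at the start. When a query raises the counter to $\ell$, choose $o_\ell$ orthogonal to $o_1,\dots,o_{\ell-1}$ and to all queries so far, including the current one. At the end, choose the remaining vectors orthogonal also to all queries and to the rows of $\hat X$. The bound on $r$ makes these choices possible.

After the counter is updated for a query to $h_j$, we have $j\notin I_\ell$. Any normal of $h_j$ that involves an unchosen vector therefore involves only unchosen vectors, and it will be orthogonal to the query. So each answer can be computed from the vectors already chosen, and it agrees with the final instance. Since the counter never exceeds $m$, we have $\hat Xo_{m+1}=0$.

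(iii) We bound $f(\hat X)$ from below. We may assume that $\hat X$ is feasible. The vector $c_t=\hat Xo_t$ is supported on $I_{t-1}\cup I_t$, and $c_t=c_{t+1}$ on $I_t$ for $1\le t\le m$. Put $a_t=g_t^Tc_{t+1}$ for $0\le t\le m$. Then $a_m=0$, and for $1\le t\le m$ the chain conditions give
$$w_{t-1}^TAc_t=a_{t-1}+\gamma a_t,\qquad w_t^TAc_t=\gamma a_{t-1}+a_t,\qquad w_{t-1}^TAw_t=\gamma.$$
Thus $a_{t-1}w_{t-1}+a_tw_t$ is the $A$-orthogonal projection of $c_t$ onto the span of $w_{t-1}$ and $w_t$. It follows that
$$f(\hat X)\ge-a_0+\tfrac12\sum_{t=1}^m\big(a_{t-1}^2+2\gamma a_{t-1}a_t+a_t^2\big).\tag{13}$$
For $\beta\ge0$, we have $\min_{a'}\big(a^2+2\gamma aa'+(1+\beta)a'^2\big)=F(\beta)a^2$, where
$$F(\beta)=\frac{s^2+\beta}{1+\beta},\qquad\frac{F(\beta)-s}{F(\beta)+s}=\rho\,\frac{\beta-s}{\beta+s}.$$
Since $a_m=0$, the last summand in (13) is $\beta a_{m-1}^2$ with $\beta=1$. Eliminating $a_{m-1},\dots,a_1$ leaves $-a_0+\frac12\beta a_0^2$ with $(\beta-s)/(\beta+s)=\rho^m$. Hence
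$$f(\hat X)\ge-\frac1{2s}\cdot\frac{1-\rho^m}{1+\rho^m}\ge-\frac{1-\rho^m}{2s}.$$

(iv) We bound $f^*$ from above. For any $a_0,\dots,a_{m+1}$, the matrix
$$X=\sum_{t=1}^{m+1}(a_{t-1}w_{t-1}+a_tw_t)o_t^T$$
is feasible. Its objective value is the right side of (13) with $m+1$ summands. The same elimination now starts at $\beta=0$, and $F$ maps $[0,s]$ into $(0,s]$. Therefore $f^*\le-1/(2s)$. Combining this with (iii) gives $f(\hat X)\ge(1-\rho^m)f^*$, which is the claim. ∎

**Theorem 5 (Lower Bounds).** *Let $r\ge(k+1)(n+2)$, and consider any $k$-sweep method.*

*(i) For every $A\succ0$, there is an instance of (12) with this $A$ on which*
$$f(\hat X)-f^*\ge\rho(A)^{2k}u^0,\qquad u^0>0.$$

*(ii) Let $0<\gamma<1$, $n\ge k+3$ and $A_{ij}=\gamma^{|i-j|}$. Then $\gamma(A)=\gamma$, and there is an instance on which*
$$f(\hat X)-f^*\ge\rho(A)^{k+1}u^0,\qquad u^0>0.$$

*Proof.* (i) Let $j,w,w'$ attain $\gamma(A)$. Take $(I_t,w_t)=(\{1,\dots,j\},w)$ for even $t$ and $(\{j+1,\dots,n\},w')$ for odd $t$. The Lagrange conditions for the maximum are exactly the chain conditions. The counter increases once in the first sweep and twice in each later sweep, so it ends at $2k$. Apply Lemma 3 with $m=2k$.

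(ii) The matrix $A$ is the covariance of a stationary autoregressive process and is positive definite. Let $e_1,\dots,e_n$ be the standard basis. For $w,w'$ supported on the two sides of the cut after $j$,
$$w^TAw'=\gamma\,(w^TAe_j)(e_{j+1}^TAw')\le\gamma\|w\|_A\|w'\|_A.$$
Equality holds at $w=e_j$ and $w'=e_{j+1}$, so $\gamma(A)=\gamma$. The sets $I_t=\{n-t\}$ and vectors $w_t=e_{n-t}$ form a $\gamma$-chain of length $k+1$. This chain runs against the sweep order, so its counter increases once per sweep. Apply Lemma 3 with $m=k+1$. ∎

For every positive definite matrix, the exponent of Theorem 4 is therefore within a factor of two of the best possible. Among dimension-free bounds in terms of $s(A)$, its rate is exactly optimal.

### 3.2. When A is Singular

The same quantity governs the sublinear regime after a diagonal shift.

**Theorem 6 (Optimal Iteration Complexity).** *Let $A\succeq0$ and $\epsilon>0$. Put $s_\epsilon=s(A+\epsilon I)$ and $\kappa_\epsilon=1+\|A\|/\epsilon$. Consider the goal $f(\hat X)-f^*\le\epsilon\|X^0-X^*\|_F^2$ for all solvable instances of (12) with this $A$.*

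*(i) For every $r\ge1$, the goal can be reached in $\lceil s_\epsilon^{-1}\ln(3\kappa_\epsilon)\rceil$ sweeps.*

*(ii) If a $k$-sweep method reaches it and $r\ge(k+1)(n+2)$, then $k\ge1/(13s_\epsilon)$.*

*Proof.* (i) Let $d_0=\|X^0-X^*\|_F$. Apply Algorithm 2, with the optimal splitting, to $f+\frac\epsilon2\|X-X^0\|_F^2$. Comparing values with $X^*$ shows that the minimizer $X_\epsilon$ of this function satisfies $\|X^0-X_\epsilon\|_F\le d_0$. The proof of Theorem 4, before (3) is used, gives
$$f(X^k)-f^*\le\tfrac\epsilon2d_0^2+4s_\epsilon^{-2}\rho(A+\epsilon I)^k\|X^0-X_\epsilon\|_{A+\epsilon I}^2.$$
We have $\rho(A+\epsilon I)\le e^{-2s_\epsilon}$, and $s_\epsilon^{-2}\le\kappa_\epsilon$ by (11). The last term is thus at most $4\kappa_\epsilon^2e^{-2ks_\epsilon}\epsilon d_0^2\le\frac49\epsilon d_0^2$.

(ii) We may assume $s_\epsilon\le1/4$, since $k\ge1$. Take the instances of Theorem 5(i) for $A'=A+4\epsilon I$, and move the term $2\epsilon\|X\|_F^2$ into $h$. Each new proximal map is a known multiple of the old projection, so the lower bound still applies. For a quadratic minimized over a subspace, $u^0=\frac12\|X^*\|_{A'}^2\ge2\epsilon\|X^*\|_F^2$. The goal therefore requires $\rho(A')^{2k}\le1/2$.

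By (2), $s(A')\le2s_\epsilon\le1/2$. Convexity gives $\ln\frac{1+t}{1-t}\le2.2\,t$ on $[0,1/2]$. Hence $k\ge\ln2/(8.8s_\epsilon)\ge1/(13s_\epsilon)$. ∎

### 3.3. When q is not Quadratic

Suppose that $q$ is differentiable and that, for some $\mu\in[0,1]$ and all $y,z$,
$$\tfrac\mu2\|z-y\|_A^2\le q(z)-q(y)-\langle\nabla q(y),z-y\rangle\le\tfrac12\|z-y\|_A^2.$$
Then (7) holds with "$\ge$" and with $\frac\mu2\|z-y\|_A^2$ in place of $\frac12\|z-y\|_A^2$. Consequently, (3), (5) and (6) hold with $A$ replaced by $\mu A$ and $N$ replaced by $M-\mu A$, while $M$ is unchanged.

Theorem 2 follows with this new $N$. If $\mu>0$, Theorem 1(ii) follows with $\sqrt\mu\,\sigma$ in place of $\sigma$. Each iteration uses one gradient of $q$.

## 4. Examples

### 4.1. Grid Laplacians

Let $A$ be the Dirichlet Laplacian on $\{1,\dots,m\}^d$, with $m\ge2$, in lexicographic order and scaled to have unit diagonal. Its smallest eigenvalue is $\mu=1-\cos\frac\pi{m+1}$, and $\kappa=\Theta(m^2)$. The matrix $-L$ is a sum of $d$ shifts divided by $2d$, so $\|L\|\le1/2$.

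We use the original splitting (4) with $\theta=0$ and $\omega=2/(1+\sqrt{2\mu})$, and recall the classical SSOR estimate [9, 10]. Put $G=L+\frac12I$ and $t=\sqrt{\mu/2}$. Then $B=G+tI$, $\Delta=2tI$, $G+G^T=A$ and $GG^T\preceq A/2$. Hence
$$M=\frac{t^2I+tA+GG^T}{2t}\preceq\Big(\frac12+\frac1{\sqrt{2\mu}}\Big)A\preceq\frac{m+2}2A.$$
For every $b$ and every separable convex $h$, Theorem 1(ii) gives
$$u^k\le2\Big(1-\sqrt{\tfrac2{m+2}}\Big)^ku^0.$$
No factorization is needed. For fixed $d$, the guarantees for a relative accuracy $\epsilon$ compare as follows. We count $n$ coordinate updates as one pass and leave aside solvers specialized to Laplacians.

| Method | Number of passes |
|---|---|
| MSM with the above $\omega$ (Theorem 1(i)) | $O(m\log(1/\epsilon))$ |
| Accelerated gradient and coordinate methods [5, 6, 7] | $O(m\log(1/\epsilon))$ |
| Algorithm 1 | $O(\sqrt m\,\log(1/\epsilon))$ |

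The order $\sqrt m$ is optimal in the sense of Theorem 5. Let $x$ be the unit eigenvector for $\mu$, which is a product of sines, and cut after $\lfloor m/2\rfloor$ slabs. The edges across the cut alone give $\|P_jx\|_A^2\ge\frac3{4d(m+1)}$. Since $\|x\|_A^2=\mu\le\frac{\pi^2}{2(m+1)^2}$, we obtain $s(A)^2\le7d/(m+1)$.

### 4.2. Correlated Features

The matrix $A_{ij}=\gamma^{|i-j|}$ is a standard covariance model in sparse regression. As $n\to\infty$, its condition number tends to $\kappa_\infty=\big(\frac{1+\gamma}{1-\gamma}\big)^2$. By Theorem 5(ii),
$$1/s(A)=(1-\gamma^2)^{-1/2}\le\kappa_\infty^{1/4}$$
for every $n$. With the optimal splitting, Algorithm 1 therefore needs $O(\kappa_\infty^{1/4}\log(1/\epsilon))$ sweeps for any separable convex penalty. The bound for accelerated proximal gradient is $O(\kappa_\infty^{1/2}\log(1/\epsilon))$. On this family, the deterministic method matches the expected rate of accelerated randomized coordinate descent [6] up to a constant in the exponent.

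## 5. Conclusions and Future Work

A proximal forward sweep followed by a linear backward solve satisfies the same inequality as a proximal gradient step in the SSOR metric. This accelerates MSM for all separable convex terms. With the best triangular splitting, the number of sweeps is governed by $s(A)$, and the lower bounds show that this dependence is necessary for each matrix.

Three questions remain open. (i) For an individual matrix, we locate the optimal rate only between $\rho(A)^2$ and $\rho(A)$. (ii) Our lower bounds concern deterministic methods with a fixed order and use rows of large dimension. For scalar coordinates, we prove optimality only among triangular splittings. (iii) The optimal splitting is dense in general, and it would be useful to know when a sparse one comes within a constant factor, as it does in Section 4.1.
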